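# FETI-DP algorithms for three-dimensional Stokes and Brinkman equations with continuous pressures: bounds without the global inf-sup constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tu and Li bounded the condition number of their FETI-DP algorithm for the Stokes equations with continuous pressures by $C(1+\beta^{-2})\Phi(H/h)$. Here $\beta$ is the inf-sup constant of the whole domain and $\Phi$ is the bound for scalar elliptic problems. We add one coarse unknown per subdomain and show that $\beta$ can then be replaced by the larger of $\beta$ and the smallest subdomain inf-sup constant. The bound with the subdomain constants also holds for arbitrary jumps of the viscosity between subdomains. For the preconditioners of Tu and Li on a channel, this number of additional unknowns is optimal up to a constant factor. A second algorithm, with a new preconditioner and a bounded number of coarse unknowns per subdomain, treats the Brinkman and time-discrete Stokes equations. We analyze it for lowest order Taylor-Hood elements on tetrahedral or parallelepipedal subdomains, with a mesh condition of the usual kind in each subdomain. Its nonzero eigenvalues lie in $[1,C(1+\log(H/h))^2]$, with $C$ independent of the domain and of both subdomain-wise constant coefficients.

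**Keywords** domain decomposition, FETI-DP, Stokes, Brinkman, continuous pressure, inf-sup constant

**AMS** 65F10, 65N30, 65N55

## 1. Introduction

When a mixed finite element has continuous pressures, the pressure space contains no subdomain-wise constant functions other than the global constants. The FETI-DP and BDDC theory for discontinuous pressures relies on such functions; see, e.g., Li and Widlund [9]. Li and Tu [8, 16] avoided this difficulty by keeping the interface pressures, along with the Lagrange multipliers, in a positive semi-definite reduced system. In three dimensions, with only vertex values and edge averages of the velocity as primal unknowns, Tu and Li [17, Theorem 1] proved that the nonzero eigenvalues $\mu$ of the preconditioned operator satisfy

$$
c\min\{1,\alpha\}\frac{\beta^2}{1+\beta^2}\le\mu\le C\big(\alpha+\Phi(H/h)\big).\tag{1}
$$

Here $\alpha>0$ scales the pressure block. The function $\Phi(H/h)$ is $(H/h)(1+\log(H/h))$ for the lumped preconditioner and $(1+\log(H/h))^2$ for the Dirichlet preconditioner.

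The constant $\beta$ belongs to the whole domain, and it is small for long channels and densely perforated domains. On such domains (1) does not give scalability. The bound is also restricted to constant viscosity and to equations without a zero order term. The approach has been extended to almost incompressible elasticity by Widlund, Zampini, Scacchi, and Pavarino [18], and to Biot's model by Chu, Pavarino, and Zampini [2]. These analyses also start from a global inf-sup condition.

Sogn and Takacs [14] obtained a bound with only local inf-sup constants. They work in two dimensions, with primal flux constraints and with pressures that are discontinuous between subdomains. Outside substructuring, pressure preconditioners for slender or perforated domains have been developed by Dobrowolski [4], who used coarse pressure spaces, by Sande et al. [13], and by Xin, Xie, and Gong [19]. Block preconditioners that are uniform in a constant zero order coefficient are analyzed by Mardal, Schöberl, and Winther [11].

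In this paper, the global inf-sup constant is removed for pressures that are continuous across the interface. There are three results.

* Theorem 1 keeps the primal velocity space and the preconditioners of [17], and adds one coarse unknown per subdomain. It gives (1) with $\max\{\beta,\min_i\beta_i\}$ in place of $\beta$, where $\beta_i$ is the inf-sup constant of the $i$th subdomain. With $\min_i\beta_i$ and coefficient scaling, it holds for arbitrary jumps of the viscosity between subdomains.
* Theorem 2 allows a zero order term, whose coefficient may jump independently of the viscosity. Under Assumption 1 on the elements and subdomains, a new preconditioner gives $1\le\mu\le C(1+\log(H/h))^2$. The constant depends only on the shape regularity and quasi-uniformity of the meshes. We know of no earlier substructuring bound of this kind for continuous pressures.
* Theorem 3 concerns the preconditioners of [17] on a channel of $N$ cubes. With any $d$ additional coarse constraints, the condition number is at least $c(N/(d+1))^2$. A better analysis of the unmodified algorithm therefore cannot give Theorem 1.

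The dependence on $H/h$ is the same as in (1).

Several tools come from earlier work. The additional constraints are imposed by deflation [6], and those of Theorem 1 are obtained by localizing a null vector, in the manner of Nicolaides [12]. The proof of Theorem 1 follows the lifting and correction argument of [17]. The face and edge problems in Theorem 2 are modeled on deluxe scaling [5], and the use of the Bogovskiĭ operator in two norms is taken from [11]. The main new estimate is Lemma 6, which restricts a velocity trace and its discrete flux simultaneously to a face or an edge.

Sections 2 and 3 describe the discretization and the decomposition, and Section 4 the reduced system. Section 5 contains the subdomain estimates. The preconditioners are defined in Section 6 and analyzed in Section 7. Section 8 treats the channel.

## 2. Finite element discretization

Let $\Omega\subset\mathbb R^3$ be a bounded, connected Lipschitz polyhedron. We consider

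$$
\sigma u-\nabla\cdot(\nu\nabla u)+\nabla p=f,\quad \nabla\cdot u=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
$$

The domain is divided into $N\ge2$ subdomains $\Omega_i$, on which $\nu=\nu_i>0$ and $\sigma=\sigma_i\ge0$ are constant. The problem of [17] is the case $\nu=1$, $\sigma=0$. Positive values of $\sigma$ arise in the Brinkman model and in implicit time stepping.

We work in the standard setting of [15, Chapters 4 and 6]. Each subdomain is a Lipschitz polyhedron made of a bounded number of elements of a conforming, shape regular coarse mesh of size $H$. The fine mesh is a conforming, shape regular, quasi-uniform refinement into tetrahedra or parallelepipeds of maximal diameter $h$. The velocity space $W\subset H_0^1(\Omega)^3$ and the pressure space $Q$ are continuous nodal finite element spaces of fixed degree. The pressure basis function of the node $x$ is $\phi_x$.

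With $(\cdot,\cdot)_i$ the $L^2(\Omega_i)$ inner product, let

$$
a_i(u,v)=\nu_i(\nabla u,\nabla v)_i+\sigma_i(u,v)_i,\qquad b_i(v,q)=-(\nabla\cdot v,q)_i .
$$

The sums $a=\sum_ia_i$ and $b=\sum_ib_i$ are also defined for velocities that are discontinuous between subdomains. We write $\|v\|_a^2=a(v,v)$. The discrete problem is to find $(u,p)\in W\times Q$ with

$$
a(u,v)+b(v,p)=(f,v)\quad\forall v\in W,\qquad b(u,q)=0\quad\forall q\in Q.\tag{2}
$$

The global inf-sup constant $\beta$ is the largest number such that

$$
\sup_{v\in W}\frac{b(v,q)}{|v|_{H^1(\Omega)}}\ge\beta\min_{t\in\mathbb R}\|q-t\|_{L^2(\Omega)}\qquad\forall q\in Q .
$$

We assume that $\beta>0$, but need no uniform lower bound for it.

The constants $c,C>0$ depend only on the type of element, the shapes of the individual subdomains, and the shape regularity and quasi-uniformity of the meshes. They do not otherwise depend on $\Omega$, and they are independent of $N$, $H$, $h$, $\alpha$, $\beta$, $\nu_i$, and $\sigma_i$. We abbreviate $L=1+\log(H/h)$.

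## 3. A non-overlapping domain decomposition

The interface $\Gamma=\bigcup_{i\ne j}(\partial\Omega_i\cap\partial\Omega_j)$ is a disjoint union of open faces, open edges, and vertices. We include the edges and vertices of $\Gamma$ that lie on $\partial\Omega$; they carry only pressure unknowns. The set $\mathcal N_x$ contains the indices of the subdomains sharing the node $x$. It is the same set $\mathcal N_{\mathcal S}$ for all nodes of a face or edge $\mathcal S$.

Let $u$ be a pressure or a velocity component, with nodal basis $\varphi_x$. For a face or an edge $\mathcal S$, define

$$
\bar u_{\mathcal S}=\frac{\sum_{x\in\mathcal S}u(x)\int_{\mathcal S}\varphi_x}{\sum_{x\in\mathcal S}\int_{\mathcal S}\varphi_x},\qquad
T_{\mathcal S}u=\sum_{x\in\mathcal S}\big(u(x)-\bar u_{\mathcal S}\big)\varphi_x .\tag{3}
$$

Both depend only on the nodal values on the open set $\mathcal S$, and $\int_{\mathcal S}T_{\mathcal S}u=0$. They are applied to velocities componentwise.

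Let $W^{(i)}$ and $Q^{(i)}$ be the restrictions of $W$ and $Q$ to $\Omega_i$, and let $W_I^{(i)}=W^{(i)}\cap H_0^1(\Omega_i)^3$. We split $Q=Q_I\oplus Q_\Gamma$ according to the nodes off and on $\Gamma$.

As in [17], $\widetilde W$ consists of the $w=(w_i)\in\prod_iW^{(i)}$ whose vertex values and edge averages agree between subdomains. The jump $Jw$ lists the differences $w_i(x)-w_j(x)$ for all face and edge velocity nodes $x$ and all $i<j$ in $\mathcal N_x$. The kernel of $J$ in $\widetilde W$ is $W$, and $\Lambda=J\widetilde W$ is the space of Lagrange multipliers.

Let $q_{\Omega_i}$ be the mean of $q$ over $\Omega_i$. We define $\beta_i\ge0$ and $\gamma$ as the largest numbers such that, for all $q\in Q$,

$$
\sup_{v\in W_I^{(i)}}\frac{b_i(v,q)}{|v|_{H^1(\Omega_i)}}\ge\beta_i\|q-q_{\Omega_i}\|_{L^2(\Omega_i)},
$$

$$
\sup_{v\in W}\frac{b(v,q)^2}{\|v\|_a^2}\ge\gamma^2\sum_i\nu_i^{-1}\|q-q_{\Omega_i}\|^2_{L^2(\Omega_i)} .\tag{4}
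$$

Since $\beta>0$, also $\gamma>0$.

**Lemma 1.** *If $\sigma=0$, then $\gamma\ge\min_i\beta_i$. If in addition $\nu=1$, then $\gamma\ge\beta$.*

*Proof.* For the first claim we may assume that all $\beta_i>0$. Given $q$, let $r_i=\|q-q_{\Omega_i}\|_{L^2(\Omega_i)}$. Choose $v_i\in W_I^{(i)}$ with $b_i(v_i,q)=r_i^2$ and $|v_i|_{H^1}\le r_i/\beta_i$. Then $v=\sum_i\nu_i^{-1}v_i\in W$ satisfies $b(v,q)=\sum_i\nu_i^{-1}r_i^2$ and $\|v\|_a^2\le b(v,q)/\min_i\beta_i^2$. The second claim follows from $\sum_ir_i^2\le\|q-t\|^2_{L^2(\Omega)}$, which holds for all $t\in\mathbb R$. $\Box$

The following assumption is needed for Theorem 2, but not for the bound in Theorem 1.

**Assumption 1.** Each subdomain is a single tetrahedron or parallelepiped of the coarse mesh. Each of its open faces and edges contains a vertex of the fine mesh. The mixed element is either

* $Q_2$-$Q_1$, on a tensor product mesh in each subdomain, or
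* $P_2$-$P_1$, and every fine tetrahedron has a vertex in the interior of its subdomain.

## 4. A reduced system with additional coarse unknowns

Let $X=Q_\Gamma\oplus\Lambda$, with the Euclidean inner product $\langle\cdot,\cdot\rangle$. Define

$$
V=\{w\in\widetilde W:\ b(w,q)=0\ \ \forall q\in Q_I\},\qquad
B_Cw=\big((b(w,\phi_x))_{x\in\Gamma},\ Jw\big)\in X .
$$

The kernel of $B_C$ in $V$ is the discretely divergence free subspace of $W$.

Given a subspace $U\subset X$, let

$$
V_U=\{w\in V:\ B_Cw\perp U\},\qquad Y=B_CV,\qquad Y_U=B_CV_U=Y\cap U^\perp .
$$

For $\xi\in X$, define $u_\xi,u_f\in V_U$ by $a(u_\xi,v)=\langle B_Cv,\xi\rangle$ and $a(u_f,v)=(f,v)$ for all $v\in V_U$. With $G_U\xi=B_Cu_\xi$, the reduced system is

$$
G_U\xi=B_Cu_f.\tag{5}
$$

Since $\langle G_U\xi,\xi'\rangle=a(u_\xi,u_{\xi'})$, the operator $G_U$ is symmetric positive semi-definite with range $Y_U$. Hence (5) is solvable. For any solution, $u_f-u_\xi$ lies in the kernel of $B_C$ and satisfies $a(u_f-u_\xi,v)=(f,v)$ on that kernel. It is therefore the velocity of (2). For $U=\{0\}$, $G_U$ is the operator $G$ of [17].

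To apply $G_U$, one imposes the constraints $B_Cw\perp U$ with at most $\dim U$ multipliers, omitting those that are redundant on $V$. These multipliers are placed in the coarse problem together with the primal velocities. The subdomain problems are the same as for $G$. Each constraint used below involves a bounded number of neighboring subdomains, so the enlarged coarse matrix is sparse.

For $y\in Y$, set

$$
\|y\|_*=\min\{\|w\|_a:\ w\in V,\ B_Cw=y\}.
$$

**Lemma 2.** *Let $M^{-1}$ be symmetric, and positive definite on $Y_U$. The smallest and largest nonzero eigenvalues of $M^{-1}G_U$ are the minimum and maximum of*

$$
\frac{\langle M^{-1}y,y\rangle}{\|y\|_*^2},\qquad 0\ne y\in Y_U.\tag{6}
$$

*Proof.* Let $y=G_U\xi$. The kernel of $B_C$ in $V$ is contained in $V_U$, and $u_\xi$ is $a$-orthogonal to it. Thus $u_\xi$ attains the minimum defining $\|y\|_*$, and $\|y\|_*^2=\langle y,\xi\rangle=\langle G_U^+y,y\rangle$, where $G_U^+$ is the pseudoinverse. The nonzero eigenvalues of $M^{-1}G_U$ are the eigenvalues of $G_UM^{-1}$ on $Y_U$. This operator is self-adjoint in the inner product $\langle G_U^+\cdot,\cdot\rangle$, with Rayleigh quotient (6). $\Box$

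The residuals of the preconditioned conjugate gradient method for (5) stay in $Y_U$. It therefore suffices to specify the quadratic form of $M^{-1}$ on $Y_U$. The convergence rate is governed by the ratio $\kappa(M^{-1}G_U)$ of the two eigenvalues in Lemma 2.

## 5. Preliminary results

Assumption 1 holds throughout this section. We fix a subdomain $\Omega_i$ and write $\|\cdot\|_0$, $|\cdot|_1$, and $\|\cdot\|_\partial$ for the $L^2(\Omega_i)$ norm, the $H^1(\Omega_i)$ seminorm, and the $L^2(\partial\Omega_i)$ norm. The discrete harmonic extension $\mathcal Hu$ minimizes $|\cdot|_1$ among the finite element functions equal to $u$ on $\partial\Omega_i$.

We use two standard inequalities [15, Lemmas 4.16 and 4.24]. For a scalar finite element function $u$, an edge $\mathcal E$, and a face $\mathcal F$,

$$
\|u\|^2_{L^2(\mathcal E)}\le CL\big(|u|_1^2+H^{-2}\|u\|_0^2\big),\tag{7}
$$

$$
\Big|\mathcal H\sum_{x\in\mathcal F}u(x)\varphi_x\Big|_1^2\le CL^2\big(|u|_1^2+H^{-2}\|u\|_0^2\big).\tag{8}
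$$

They carry over from first order to quadratic elements by comparison with the first order function that has the same nodal values on the once refined mesh.

Fix a face or an edge $\mathcal S\subset\Gamma$ of $\Omega_i$, and write $\bar u=\bar u_{\mathcal S}$ and $T=T_{\mathcal S}$. Let $\Sigma$ be the boundary of $\mathcal S$ if $\mathcal S$ is a face, and its closure if it is an edge. Let $\omega$ be the union of the closed elements of $\Omega_i$ that meet $\Sigma$, so that $|\omega|\le Ch^2H$.

**Lemma 3.** *Every scalar finite element function $u$ on $\Omega_i$ satisfies*

1. $\|Tu\|_0\le C\|u\|_0$, $\ \|Tu\|_\partial\le C\|u\|_\partial$, *and* $|\omega|\,\bar u^2\le C\|u\|_0^2$;
2. $\|u-\bar u\|^2_{L^2(\omega)}\le Ch^2L|u|_1^2$;
3. $|\mathcal HTu|_1\le CL|u|_1$, *and, if $\mathcal S$ is an edge,* $|Tu|_1\le CL^{1/2}|u|_1$.

*Proof.* Let $k$ be the dimension of $\mathcal S$. The integrals in (3) lie between $0$ and $Ch^k$. Their sum is at least $|\mathcal S|-ChH^{k-1}$, and by Assumption 1 it is also at least $ch^k$. It is therefore at least $cH^k$, and Jensen's inequality gives

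$$
(H/h)^k\,\bar u^2\le C\sum_{x\in\mathcal S}u(x)^2.\tag{9}
$$

There are at most $C(H/h)^k$ nodes on $\mathcal S$. Part 1 follows from (9) and the equivalence of $L^2$ norms with scaled nodal sums.

Parts 2 and 3 are unchanged when a constant is added to $u$. We may thus assume that $u$ has zero mean, so that $\|u\|_0\le CH|u|_1$. By (9), $H^k\bar u^2\le C\|u\|^2_{L^2(\mathcal S)}$. The trace inequality and (7) then give

$$
H\bar u^2\le C|u|_1^2\ \text{ for a face},\qquad H\bar u^2\le CL|u|_1^2\ \text{ for an edge}.\tag{10}
$$

Each element $K\subset\omega$ has a vertex $x_K\in\Sigma$, and $\|u\|^2_{L^2(K)}\le C(h^3u(x_K)^2+h^2|u|^2_{H^1(K)})$. Summation gives

$$
\|u\|^2_{L^2(\omega)}\le Ch^2\big(\|u\|^2_{L^2(\Sigma)}+|u|_1^2\big).
$$

Together with (7) and (10), this proves part 2.

For a face, part 3 follows from (8), applied to $u-\bar u$, and (10). For an edge, $Tu$ is supported in $\omega$. The inverse inequality gives $|\mathcal HTu|_1\le|Tu|_1\le Ch^{-1}\|u-\bar u\|_{L^2(\omega)}$, and part 2 applies. $\Box$

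The next lemma provides a right inverse of the discrete divergence that is bounded in two norms. It is a local form of the uniform inf-sup condition of [11].

**Lemma 4.** *Let $\ell$ be a linear functional on $Q^{(i)}$ with $|\ell(q)|\le K_0|q|_1$ and $|\ell(q)|\le K_1\|q\|_0$ for all $q$. There is a $v\in W_I^{(i)}$ such that*

$$
(v,\nabla q)_i=\ell(q)\quad\forall q\in Q^{(i)},\qquad \|v\|_0\le CK_0,\qquad |v|_1\le CK_1 .
$$

*In particular, $\beta_i\ge c$.*

*Proof.* We first verify the inequality of Bercovier and Pironneau [1],

$$
\sup_{v\in W_I^{(i)}}\frac{(v,\nabla q)_i}{\|v\|_0}\ge c|q|_1\qquad\forall q\in Q^{(i)}.\tag{11}
$$

For $P_2$-$P_1$, take $v=\sum_e(\tau_e\cdot\nabla q)\,\phi_x\phi_{x'}\,\tau_e$. The sum runs over the fine edges $e=[x,x']$ of $\Omega_i$ that are not contained in $\partial\Omega_i$, and $\tau_e$ is a unit tangent. Then $(v,\nabla q)_i=\sum_e(\tau_e\cdot\nabla q)^2\int\phi_x\phi_{x'}$. This is at least $c\|v\|_0^2$. It is also at least $c|q|_1^2$, because each tetrahedron has three such edges meeting at a vertex.

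For $Q_2$-$Q_1$, let $\tau_1,\tau_2,\tau_3$ be the unit edge directions, and take $v=\sum_kv_k\tau_k$. Here $v_k$ equals $\tau_k\cdot\nabla q$ at those velocity nodes in the interior of $\Omega_i$ whose $k$th grid coordinate is the midpoint of a mesh interval. It vanishes at all other nodes. The tensor product Simpson rule integrates $v_k\,\tau_k\cdot\nabla q$ exactly, so

$$
(v,\nabla q)_i\ge ch^3\sum_{k,x}v_k(x)^2\ge c\|v\|_0^2 .
$$

For each $k$, every element contains a $2\times2$ grid of the selected nodes. The values there determine the bilinear function $\tau_k\cdot\nabla q$ on the element, so the middle sum also dominates $c|q|_1^2$. This proves (11) in both cases.

Now let $g\in Q^{(i)}$ satisfy $(g,q)_i=\ell(q)$ for all $q\in Q^{(i)}$. Then $g$ has zero mean and $\|g\|_0\le K_1$. The $L^2$ projection onto $Q^{(i)}$ is stable in $|\cdot|_1$ on a quasi-uniform mesh. Hence $|(g,\varphi)_i|\le CK_0|\varphi|_1$ for all $\varphi\in H^1(\Omega_i)$.

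On a bounded convex domain, the Bogovskiĭ operator is a right inverse of the divergence on functions of zero mean. It is bounded both from $L^2$ to $H_0^1$ and from $(H^1)'$ to $L^2$; see [3, 11]. Mapping affinely from a reference tetrahedron or cube, we obtain $r\in H_0^1(\Omega_i)^3$ with

$$
-\nabla\cdot r=g,\qquad \|r\|_0\le CK_0,\qquad |r|_1\le CK_1 .
$$

Let $r_h$ be the $L^2$ projection of $r$ onto $W_I^{(i)}$. It satisfies the same two bounds, and $\|r-r_h\|_0\le C\min\{K_0,hK_1\}$. By (11) and duality, there is a $v'\in W_I^{(i)}$ with $(v',\nabla q)_i=(r-r_h,\nabla q)_i$ for all $q\in Q^{(i)}$ and $\|v'\|_0\le C\|r-r_h\|_0$. By the inverse inequality, $v=r_h+v'$ has the required properties.

The choice $\ell=(q-q_{\Omega_i},\cdot)_i$ gives $\beta_i\ge c$. $\Box$

**Lemma 5.** *For every $w\in W^{(i)}$, there is a $u\in W^{(i)}$ with $u=Tw$ on $\partial\Omega_i$ and $a_i(u,u)\le CL^2a_i(w,w)$.*

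*Proof.* Note that $Tw\in W^{(i)}$, since $Tw=0$ when $\mathcal S\subset\partial\Omega$. For an edge, $u=Tw$ works by Lemma 3.

For a face, put $\varepsilon=(\nu_i/\sigma_i)^{1/2}\in(0,\infty]$. Then $a_i(u,u)=\nu_i(|u|_1^2+\varepsilon^{-2}\|u\|_0^2)$, and there are three cases.

If $\varepsilon\le h$, take $u=Tw$. Then $\|u\|_0\le C\|w\|_0$ and $|u|_1\le Ch^{-1}\|u\|_0\le C\varepsilon^{-1}\|w\|_0$.

If $\varepsilon\ge H$, take $u=\mathcal HTw$. It vanishes on the other faces of $\Omega_i$, so Friedrichs' inequality and Lemma 3 give $\varepsilon^{-1}\|u\|_0\le C|u|_1\le CL|w|_1$.

If $h<\varepsilon<H$, let $u^*=\mathcal HTw$ and $\chi=\max\{0,1-\operatorname{dist}(\cdot,\partial\Omega_i)/\varepsilon\}$. Let $u$ be the nodal interpolant of $\chi u^*$. On an element $K$, $\chi$ varies by at most $h/\varepsilon$. Hence

$$
|u|_{H^1(K)}+\varepsilon^{-1}\|u\|_{L^2(K)}\le C\big(|u^*|_{H^1(K)}+\varepsilon^{-1}\|u^*\|_{L^2(K)}\big).
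$$

The elements on which $u\neq0$ lie in the layer $\Omega_{i,2\varepsilon}$ of width $2\varepsilon$ along $\partial\Omega_i$. Integration along the segments from points of this layer to their nearest boundary points gives

$$
\|u^*\|^2_{L^2(\Omega_{i,2\varepsilon})}\le C\big(\varepsilon\|u^*\|_\partial^2+\varepsilon^2|u^*|_1^2\big).
$$

Using Lemma 3, we obtain

$$
|u|_1^2+\varepsilon^{-2}\|u\|_0^2\le C\big(|u^*|_1^2+\varepsilon^{-1}\|Tw\|_\partial^2\big)\le C\big(L^2|w|_1^2+\varepsilon^{-1}\|w\|_\partial^2\big).
$$

The trace inequality $\|w\|_\partial^2\le C(\varepsilon|w|_1^2+\varepsilon^{-1}\|w\|_0^2)$, valid for $\varepsilon\le H$, completes the proof. $\Box$

We call $(w,\nabla\phi_x)_i$ the discrete flux of $w$ at the pressure node $x$. The following lemma restricts both the trace and the discrete flux to $\mathcal S$.

**Lemma 6.** *Let $w\in W^{(i)}$ satisfy $(w,\nabla q)_i=0$ for all $q\in Q^{(i)}$ that vanish on $\partial\Omega_i$. There is a $z\in W^{(i)}$ such that*

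$$
z=Tw\ \text{ on }\partial\Omega_i,\qquad (z,\nabla q)_i=(w-\bar w,\nabla Tq)_i\quad\forall q\in Q^{(i)},\tag{12}
$$

*and $a_i(z,z)\le CL^2a_i(w,w)$.*

*Proof.* Take $u$ from Lemma 5, put $e=w-\bar w$, and define

$$
\ell(q)=(e,\nabla Tq)_i-(u,\nabla q)_i .
$$

We bound $\ell$ in the two ways required by Lemma 4.

*Bound by $|q|_1$.* Since $Tq-\mathcal HTq$ vanishes on $\partial\Omega_i$, the hypothesis and Lemma 3 give

$$
|(w,\nabla Tq)_i|=|(w,\nabla\mathcal HTq)_i|\le CL\|w\|_0|q|_1 .
$$

If $\mathcal S$ is a face, its normal $n$ is constant and $Tq$ vanishes on the rest of $\partial\Omega_i$. Hence $(\bar w,\nabla Tq)_i=(\bar w\cdot n)\int_{\mathcal S}Tq=0$. If $\mathcal S$ is an edge, $Tq$ is supported in $\omega$, and Lemma 3 gives

$$
|(\bar w,\nabla Tq)_i|\le|\omega|^{1/2}|\bar w|\,|Tq|_1\le CL^{1/2}\|w\|_0|q|_1 .
$$

In both cases we may take $K_0=CL\|w\|_0+\|u\|_0$.

*Bound by $\|q\|_0$.* Integration by parts gives

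$$
\ell(q)=-(\nabla\cdot w,Tq)_i+(\nabla\cdot u,q)_i+I,\qquad I=\int_{\partial\Omega_i}\big((Tq)\,e-q\,Tw\big)\cdot n .
$$

By Lemma 3, the two volume terms are bounded by $C(|w|_1+|u|_1)\|q\|_0$.

We claim that only faces of elements in $\omega$ contribute to $I$. For an edge this is clear from the supports of $Tq$ and $Tw$. For a face, $\int_{\mathcal S}Tw=0$, so

$$
I=\int_{\mathcal S}\big((Tq)\,e-(q-\bar q)\,Tw\big)\cdot n .
$$

On an element face in $\mathcal S$ that does not meet $\Sigma$, we have $Tq=q-\bar q$ and $Tw=e$. This integrand therefore vanishes there, which proves the claim.

Comparison of nodal values gives $\|Tw\|_{L^2(\omega)}\le C\|e\|_{L^2(\omega)}$ and $\|Tq\|_{L^2(\omega)}\le C\|q-\bar q\|_{L^2(\omega)}$. The inverse trace inequality on the elements of $\omega$, followed by parts 1 and 2 of Lemma 3, yields

$$
|I|\le Ch^{-1}\|e\|_{L^2(\omega)}\big(\|q\|_{L^2(\omega)}+|\omega|^{1/2}|\bar q|\big)\le CL^{1/2}|w|_1\|q\|_0 .
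$$

We may thus take $K_1=C(L^{1/2}|w|_1+|u|_1)$.

Let $v$ be given by Lemma 4, and set $z=u+v$. Then (12) holds, and

$$
a_i(z,z)\le2a_i(u,u)+C\big(\nu_iK_1^2+\sigma_iK_0^2\big)\le CL^2a_i(w,w).\qquad\Box
$$

## 6. Jump operators, coarse spaces, and preconditioners

### 6.1. The lumped and Dirichlet preconditioners

In this subsection $\sigma=0$, and Assumption 1 is not required. For $i\in\mathcal N_x$, define the velocity and pressure weights (cf. [2])

$$
\delta_i(x)=\frac{\nu_i}{\sum_{j\in\mathcal N_x}\nu_j},\qquad \eta_i(x)=\frac{\nu_i^{-1}}{\sum_{j\in\mathcal N_x}\nu_j^{-1}} .
$$

For $g_\lambda=Jw\in\Lambda$, let $Rg_\lambda\in\widetilde W$ have the interface values

$$
(Rg_\lambda)_i(x)=\sum_{j\in\mathcal N_x}\delta_j(x)\big(w_i(x)-w_j(x)\big).
$$

They are extended into the subdomains by zero for the lumped preconditioner, and discrete harmonically for the Dirichlet preconditioner. The result depends only on $g_\lambda$, and $JRg_\lambda=g_\lambda$.

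The next lemma is the scalar FETI-DP estimate, applied to each velocity component. For the Dirichlet case, see [7] and [15, Lemma 6.36]. For the lumped case, see [10, Section 6.1].

**Lemma 7.** *For $\sigma=0$ and all $w\in\widetilde W$, $\ \|RJw\|_a^2\le C\Phi(H/h)\|w\|_a^2$. Here $\Phi=(H/h)L$ in the lumped case and $\Phi=L^2$ in the Dirichlet case, and $C$ is independent of the $\nu_i$.*

In the lumped case, the independence of the $\nu_i$ can be seen directly. Since $\nu_i\delta_j^2\le\min\{\nu_i,\nu_j\}$, the inverse inequality gives

$$
\|RJw\|_a^2\le Ch\sum_x\sum_{i,j\in\mathcal N_x}\min\{\nu_i,\nu_j\}\,|w_i(x)-w_j(x)|^2 .
$$

One then subtracts the common average over an edge $\mathcal E$ shared by $\Omega_i$ and $\Omega_j$. By (7) and the trace and Poincaré inequalities, $h\sum_{x\in\partial\Omega_i}|w_i(x)-\bar w_{\mathcal E}|^2\le C(H/h)L|w_i|^2_{H^1(\Omega_i)}$.

For $y=(g_p,g_\lambda)\in X$ and $\alpha>0$, define

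$$
\langle M^{-1}y,y\rangle=\alpha\sum_{x\in\Gamma}\frac{g_p(x)^2}{d_x}+\|Rg_\lambda\|_a^2,\qquad d_x=\frac{h^3}{|\mathcal N_x|}\sum_{j\in\mathcal N_x}\nu_j^{-1}.\tag{13}
$$

For $\nu=1$, these are exactly the two preconditioners of [17].

The additional coarse space is $U_0=\operatorname{span}\{\psi_1,\dots,\psi_N\}$, where

$$
\langle\psi_i,y\rangle=\sum_{x\in\Gamma\cap\partial\Omega_i}\eta_i(x)g_p(x)-b_i(Rg_\lambda,1).\tag{14}
$$

The term $-b_i(Rg_\lambda,1)$ is the flux of $(Rg_\lambda)_i$ through $\partial\Omega_i$. No subdomain solve is needed to form it, and it is the same for both preconditioners.

For $w\in V$, we have $w-RJw\in W$, and therefore $\sum_i\langle\psi_i,B_Cw\rangle=b(w-RJw,1)=0$. The $\psi_i$ are thus local pieces of a null vector of $G$, and they impose at most $N-1$ independent constraints on $V$.

### 6.2. A face and edge preconditioner

Now let $\sigma_i\ge0$ be arbitrary, and let Assumption 1 hold. A vector $g_\lambda=Jw$ determines the trace $g_\lambda^{ij}=w_i-w_j$ on the face $\mathcal F_{ij}$ between $\Omega_i$ and $\Omega_j$. For $y=(g_p,g_\lambda)\in X$ and a pressure node $x\in\Gamma$, put

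$$
\hat g(x)=g_p(x)+\sum_{\mathcal F_{ij},\ i<j}\int_{\mathcal F_{ij}}(g_\lambda^{ij}\cdot n_i)\,\phi_x ,
$$

where $n_i$ is the outer normal of $\Omega_i$. The pair $(\hat g,g_\lambda)$ determines $y$. For $w\in\widetilde W$ and $y=B_Cw$, integration by parts gives

$$
\hat g(x)=\sum_i(w_i,\nabla\phi_x)_i\quad(x\in\Gamma),\qquad b(w,\phi_x)=\sum_i(w_i,\nabla\phi_x)_i\quad(x\notin\Gamma).\tag{15}
$$

Let $U_1\subset X$ be the orthogonal complement of the set of all $y$ such that

$$
\sum_{x\in\mathcal S}\hat g(x)=0\quad\text{for every face, edge, and vertex }\mathcal S\text{ of }\Gamma,\tag{16}
$$

$$
\overline{(g_\lambda^{ij})}_{\mathcal F_{ij}}=0\quad\text{for every face }\mathcal F_{ij}.\tag{17}
$$

For $y\in Y_{U_1}$ and a face or an edge $\mathcal S$ of $\Gamma$, let $R_{\mathcal S}y$ minimize $\|z\|_a$ over all $z\in\prod_iW^{(i)}$ that satisfy the following conditions.

* **(a)** For $i\notin\mathcal N_{\mathcal S}$, $z_i=0$.
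* **(b)** Each $z_i$ vanishes at the velocity nodes of $\partial\Omega_i\setminus\mathcal S$, and $Jz=g_\lambda$ at the velocity nodes of $\mathcal S$.
* **(c)** For pressure nodes $x\notin\mathcal S$, $(z_i,\nabla\phi_x)_i=0$ for each $i$. For pressure nodes $x\in\mathcal S$, $\sum_i(z_i,\nabla\phi_x)_i=\hat g(x)$.

This is a saddle point problem on the subdomains sharing $\mathcal S$, which are coupled only through the nodes of $\mathcal S$.

**Lemma 8.** *Let $w\in V_{U_1}$ and $y=B_Cw$. Conditions (a)–(c) can be satisfied, $R_{\mathcal S}y\in V$, and*

$$
\|R_{\mathcal S}y\|_a^2\le CL^2\sum_{i\in\mathcal N_{\mathcal S}}a_i(w,w).\tag{18}
$$

*Moreover, $B_C\sum_{\mathcal S}R_{\mathcal S}y=y$, where the sum runs over all faces and edges of $\Gamma$.*

*Proof.* The averages of the $w_i$, $i\in\mathcal N_{\mathcal S}$, over $\mathcal S$ have a common value $\bar w$. For an edge this is part of the definition of $\widetilde W$, and for a face it is (17). Since $w\in V$, each $w_i$ satisfies the hypothesis of Lemma 6. Let $z_i$ be given by that lemma for $i\in\mathcal N_{\mathcal S}$, and let $z_i=0$ otherwise.

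Conditions (a) and (b) hold, because $\bar w$ cancels in the jumps. For $x\notin\mathcal S$ we have $T_{\mathcal S}\phi_x=0$, so (12) gives the first part of (c).

For $x\in\mathcal S$, let $s=T_{\mathcal S}\phi_x=\phi_x-\theta\sum_{x'\in\mathcal S}\phi_{x'}$, where $\theta$ is the average (3) of $\phi_x$. By (12) and (15),

$$
\sum_i(z_i,\nabla\phi_x)_i=\hat g(x)-\theta\sum_{x'\in\mathcal S}\hat g(x')-\int_{\partial\Omega}(\bar w\cdot n)\,s .
$$

The second term vanishes by (16). The third vanishes because $\bar w=0$ if $\mathcal S\subset\partial\Omega$, and $s=0$ on $\partial\Omega$ otherwise. Thus $z$ is admissible, and (18) follows from Lemma 6 and the minimality of $R_{\mathcal S}y$.

Every admissible $z$ vanishes at the vertices. On each edge its jumps are either zero or those of $w$, so $z\in\widetilde W$. By (c) and (15), $z\in V$.

Finally, $\sum_{\mathcal S}R_{\mathcal S}y$ has the jump $g_\lambda$. Its discrete fluxes add up to $\hat g(x)$ at each face and edge node $x$. At a vertex they add up to zero, which equals $\hat g(x)$ by (16). The last assertion now follows from (15). $\Box$

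The maps $R_{\mathcal S}$ are linear on $Y_{U_1}$. We define the face and edge preconditioner by

$$
\langle M_F^{-1}y,y\rangle=\Big\|\sum_{\mathcal S}R_{\mathcal S}y\Big\|_a^2,\qquad y\in Y_{U_1}.\tag{19}
$$

One application requires two solves with each of the mutually independent local saddle point matrices, one for $R_{\mathcal S}$ and one for its transpose.

## 7. Condition number bounds

We begin with two lemmas for the preconditioners (13). In both, $\sigma=0$.

**Lemma 9.** *For all $y\in Y$, $\ \langle M^{-1}y,y\rangle\le C\big(\alpha+\Phi(H/h)\big)\|y\|_*^2$.*

*Proof.* Let $y=B_Cw$ with $w\in V$ and $\|w\|_a=\|y\|_*$. By the Cauchy-Schwarz inequality,

$$
g_p(x)^2\le\Big(\sum_{i\in\mathcal N_x}\nu_i^{-1}\|\phi_x\|^2_{L^2(\Omega_i)}\Big)\Big(\sum_{i\in\mathcal N_x}\nu_i\|\nabla\cdot w_i\|^2_{L^2(\Omega_i\cap\operatorname{supp}\phi_x)}\Big).
$$

The first factor is at most $Cd_x$. The supports have bounded overlap, so $\sum_xg_p(x)^2/d_x\le C\|w\|_a^2$. Lemma 7 bounds the other term of (13). $\Box$

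**Lemma 10.** *For all $y\in Y_{U_0}$,*

$$
\|y\|_*^2\le C\max\{1,\alpha^{-1}\}\,(1+\gamma^{-2})\,\langle M^{-1}y,y\rangle .
$$

*Proof.* Let $u=Rg_\lambda$, and define for $q\in Q^{(i)}$

$$
\ell_i(q)=\sum_{x\in\Gamma\cap\partial\Omega_i}\eta_i(x)g_p(x)q(x)-b_i(u,q).
$$

By (14), $\ell_i(1)=\langle\psi_i,y\rangle=0$. We may therefore subtract $q_{\Omega_i}$ from $q$, and obtain

$$
|\ell_i(q)|\le Ck_i\|q-q_{\Omega_i}\|_{L^2(\Omega_i)},\qquad k_i^2=h^{-3}\sum_{x\in\Gamma\cap\partial\Omega_i}\eta_i(x)^2g_p(x)^2+|u_i|^2_{H^1(\Omega_i)} .
$$

The pressure weights satisfy $h^{-3}\sum_{i\in\mathcal N_x}\nu_i\eta_i(x)^2=1/(|\mathcal N_x|d_x)$. Hence

$$
K^2:=\sum_i\nu_ik_i^2\le\sum_{x\in\Gamma}\frac{g_p(x)^2}{d_x}+\|u\|_a^2\le\max\{1,\alpha^{-1}\}\langle M^{-1}y,y\rangle .
$$

By the Cauchy-Schwarz inequality and (4), the functional $\ell=\sum_i\ell_i$ satisfies

$$
|\ell(q)|\le\frac{CK}{\gamma}\sup_{v\in W}\frac{b(v,q)}{\|v\|_a}\qquad\forall q\in Q .
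$$

By duality, there is a $v\in W$ with $b(v,q)=\ell(q)$ for all $q\in Q$ and $\|v\|_a\le CK/\gamma$.

Set $w=u+v$. Then $Jw=g_\lambda$. Since $\sum_i\eta_i(x)=1$, we also have $b(w,q)=\sum_{x\in\Gamma}g_p(x)q(x)$ for all $q\in Q$. Thus $w\in V$ and $B_Cw=y$, and $\|w\|_a\le K+CK/\gamma$. $\Box$

**Theorem 1.** *Let $\sigma=0$, let the $\nu_i>0$ be arbitrary, and let $M^{-1}$ be the lumped or the Dirichlet preconditioner (13). Every nonzero eigenvalue $\mu$ of $M^{-1}G_{U_0}$ satisfies*

$$
c\min\{1,\alpha\}\frac{\gamma^2}{1+\gamma^2}\le\mu\le C\big(\alpha+\Phi(H/h)\big).
$$

*Here $\gamma\ge\min_i\beta_i$, and $\gamma\ge\max\{\beta,\min_i\beta_i\}$ when $\nu=1$. If Assumption 1 holds and $\alpha=1$, then $\kappa(M^{-1}G_{U_0})\le C\Phi(H/h)$.*

*Proof.* Lemmas 9 and 10 bound the quotient (6) from above and below, and Lemma 2 gives the eigenvalue bounds. The remaining statements follow from Lemmas 1 and 4. $\Box$

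**Remark 1.** The codimension of $Y_{U_0}$ in $Y$ is at most $N-1$. By the minimax principle, at most $N-1$ nonzero eigenvalues of the unmodified operator $M^{-1}G$ lie below the lower bound of Theorem 1.

This argument does not give a uniform bound for large $\sigma$. Indeed, for constant coefficients, a linear function $q$ in (4) shows that $\gamma^2\le C\nu/(\sigma H^2)$. The analysis of (19) does not use $\gamma$.

**Theorem 2.** *Let Assumption 1 hold, and let the $\nu_i>0$ and $\sigma_i\ge0$ be arbitrary. Every nonzero eigenvalue $\mu$ of $M_F^{-1}G_{U_1}$ satisfies*

$$
1\le\mu\le C\big(1+\log(H/h)\big)^2 .
$$

*The constant $C$ depends only on the shape regularity and quasi-uniformity of the coarse and fine meshes.*

*Proof.* Let $y\in Y_{U_1}$ and $z=\sum_{\mathcal S}R_{\mathcal S}y$.

*Lower bound:* By Lemma 8, $z\in V$ and $B_Cz=y$. Hence $\|y\|_*^2\le\|z\|_a^2=\langle M_F^{-1}y,y\rangle$.

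*Upper bound:* Choose $w\in V$ with $B_Cw=y$ and $\|w\|_a=\|y\|_*$. Then $w\in V_{U_1}$. A subdomain has at most 18 faces and edges in total, so at most 18 terms of $z$ are nonzero on it. By (18),

$$
\langle M_F^{-1}y,y\rangle\le18\sum_{\mathcal S}\|R_{\mathcal S}y\|_a^2\le CL^2\sum_{\mathcal S}\sum_{i\in\mathcal N_{\mathcal S}}a_i(w,w)\le CL^2\|y\|_*^2 .
$$

Lemma 2 completes the proof. $\Box$

**Remark 2.** In the interior of a decomposition into cubes, there are one vertex, three edges, and three faces per subdomain. The coarse problem then has 12 unknowns per subdomain in [17], 13 in Theorem 1, and 28 in Theorem 2. No eigenvalue problems are needed to construct these coarse spaces. The local problems of (19) are more expensive than those of (13).

## 8. A lower bound on a channel

Let $\Omega=(0,N)\times(0,1)^2$ and $\Omega_k=(k-1,k)\times(0,1)^2$, with $\nu=1$ and $\sigma=0$. We use $Q_2$-$Q_1$ elements on a uniform mesh with at least two intervals per unit length. Assumption 1 holds, so Theorem 1 gives a bound independent of $N$.

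**Theorem 3.** *On this channel, let $M^{-1}$ be the lumped or the Dirichlet preconditioner (13). Let $U\subset X$ be any subspace of dimension $d\ge0$ with $Y_U\neq\{0\}$. Then*

$$
\kappa(M^{-1}G_U)\ge c\Big(\frac{N}{d+1}\Big)^2,
$$

*with $c$ independent of $N$, $h$, $\alpha$, and $U$.*

*Proof.* Let $m=\lfloor N/(d+1)\rfloor$. Since $\kappa\ge1$, we may assume that $m\ge3$.

Put $\zeta=36\,x_2(1-x_2)x_3(1-x_3)$, which has integral one over a cross-section, and let $e_1=(1,0,0)$. Given $t\in\mathbb R^N$ with $t_1=t_N=0$, let $w^t=t_k\zeta e_1$ on $\Omega_k$. This field is divergence free in each subdomain. Thus $w^t\in V$ and $y^t:=B_Cw^t=(0,Jw^t)$. The jump at $x_1=k$ is $s_k\zeta e_1$, where $s_k=t_k-t_{k+1}$. Every $s\in\mathbb R^{N-1}$ with zero sum arises in this way.

With $\rho=h^{-1}$ in the lumped case and $\rho=1$ in the Dirichlet case,

$$
c\rho|s|^2\le\langle M^{-1}y^t,y^t\rangle\le C\rho|s|^2.\tag{20}
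$$

To see this, note that $RJw^t$ has the values $\pm\frac12s_k\zeta e_1$ on the two sides of $x_1=k$. The zero extension multiplies them by a one-dimensional nodal basis function of $x_1$, which gives (20) in the lumped case. For the harmonic extension, the upper bound follows by comparison with linear interpolation in $x_1$. The lower bound follows from the trace and Friedrichs inequalities.

We now construct two $(d+1)$-dimensional spaces of vectors $y^t$, parametrized by $z=(z_0,\dots,z_d)$. Each contains a nonzero vector orthogonal to $U$, and such a vector belongs to $Y_U$.

For the first space, take $t_{jm+2}=z_j$ and all other $t_k=0$. Then $|s|^2=2|z|^2$ and $\|y^t\|_*^2\le\|w^t\|_a^2\le C|z|^2$. The quotient (6) is at least $c\rho$ on this space.

For the second space, take $s_{jm+r}=z_j(r-m/2)$ for $1\le r\le m-1$, and all other $s_k=0$. Then $s$ has zero sum, and $|s|^2=S|z|^2$ with $S=m(m-1)(m-2)/12$. Let $q\in Q$ be a continuous, piecewise linear function of $x_1$ with slope $z_j$ on $(jm,jm+m)$ and slope zero for $x_1>(d+1)m$.

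Any $w\in V$ with $B_Cw=y^t$ satisfies $b(w,q)=0$. Integration by parts gives

$$
\sum_k(w_k,\nabla q)_k=\sum_ks_kq(k)=S|z|^2 .
$$

Since $w$ vanishes on the lateral boundary, $\|w\|_{L^2(\Omega)}\le\|w\|_a$. The left side is therefore at most $m^{1/2}|z|\,\|w\|_a$, and so $\|y^t\|_*^2\ge S^2|z|^2/m$. By (20), the quotient (6) is at most $C\rho m/S\le C\rho m^{-2}$ on this space.

Lemma 2 gives $\kappa\ge cm^2$, and $m\ge N/(2(d+1))$. $\Box$

For $d=0$, the algorithm of [17] thus has condition number at least $cN^2$ on this channel, for every choice of $\alpha$. With the same preconditioners, a bound independent of $N$ requires a number of additional constraints proportional to $N$.
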